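# Kernels with few vertices and exact algorithms for Vertex Cover under side constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong crown reductions give a kernel with $2k$ vertices for finding a *minimum* vertex cover that satisfies linear side constraints. They do not apply when the cover need only have size at most $k$, and the standard kernel then has $\Theta(k^2)$ vertices. We improve this bound for upper bound constraints with nonnegative integer coefficients. Suppose that the coefficients are polynomial in $k$ and that each vertex occurs in a bounded number of constraints. Then the problem reduces to plain Vertex Cover on $O(k\log^6k)$ vertices by a randomized algorithm with one-sided error, and on $O(k^{3/2}\log^6k)$ vertices deterministically. The output is not a subgraph of the input, and its parameter may be larger than $k$.

The proof works for hypergraphs of any fixed rank $d$. In particular, $d$-Hitting Set has a deterministic kernel with $O(k^{1+1/d}\log^6k)$ vertices and a randomized one with $O(k\log^6k)$ vertices, whereas crown reductions give $O(k^{d-1})$.

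Further, we solve the Constrained Minimum Vertex Cover problem in bipartite graphs, with one budget for each side, in time $2^{O(\sqrt{k\log k})}$ plus a polynomial. The power $1/2$ cannot be lowered unless Balanced Biclique on $n$ vertices can be solved in time $2^{O(n^{1-\varepsilon})}$ for some $\varepsilon>0$.

*Keywords:* Vertex cover; Side constraints; Kernelization; Hitting set; Subexponential algorithms

## 1. Introduction

In many applications a vertex cover has to respect budgets or quotas in addition to being small. We state the problem for hypergraphs, where a *cover* is a set of vertices meeting every edge. Throughout, $d\ge2$ is a fixed integer.

*Constrained $d$-Hitting Set (Constrained-$d$-HS):*

**Instance:** A hypergraph $H=(V,E)$ with nonempty edges of size at most $d$, an integer $k$, and constraints $P_i:\ \sum_{v\in C}a_i(v)\le b_i$, $i=1,\dots,r$, where all $a_i(v)$ and $b_i$ are nonnegative integers.

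**Parameter:** $k$.

**Question:** Is there a cover $C$ with $|C|\le k$ that satisfies $P_1,\dots,P_r$?

For graphs we call this problem Constrained-VC. Without constraints it is the $d$-Hitting Set problem ($d$-HS). We assume $2\le k\le|V|$. Let $A\ge1$ bound the coefficients, and let each vertex have a nonzero coefficient in at most $\Delta\ge1$ constraints. Our bounds depend on the constraints only through
$$\lambda:=\Delta\log(k\Delta A).$$
For example, $\lambda=O(\log k)$ for a fixed number of budgets with costs polynomial in $k$. The same holds for quotas on any number of disjoint vertex classes.

**Crown reductions and side constraints:** Chlebík and Chlebíková [8] introduced strong crown reductions, which preserve all minimum vertex covers. They deduced a kernel with $2k$ vertices for the problem of finding a minimum vertex cover that satisfies arbitrary linear constraints. However, the constraints may exclude every minimum cover while allowing a larger one. Crown reductions are then unsafe (see also [5]).

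Consider $\lfloor k/2\rfloor$ disjoint stars with $\lfloor k/2\rfloor$ leaves each. A constraint that forbids one center forces all its leaves into the solution. Hence none of these $\Theta(k^2)$ vertices can be discarded by looking at the graph alone.

**Kernels: the graph case:** We prove that Constrained-VC reduces in polynomial time to Vertex Cover on $O(k\lambda^6)$ vertices with one-sided error, and on $O(k^{3/2}\lambda^6)$ vertices deterministically (Theorem 2). The reduction builds a new graph in which a solution is described by fingerprints. Each old edge costs new edges, but no new vertices.

Jansen [16] studied bipartite graphs with budgets $k_L$ and $k_R$ on the two sides. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, that problem has no kernel with $O((k_Lk_R)^{1-\varepsilon})$ vertices in which each budget grows polynomially, and no compression to $O(|V|^{2-\varepsilon})$ bits. Our result is consistent with this. It is stated in terms of $k_L+k_R$, and the output graph may be dense and nonbipartite.

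**Kernels: the hypergraph case:** Abu-Khzam [1] used crown reductions to obtain a kernel for $d$-HS with $O(k^{d-1})$ vertices. This is the best exponent known to us. Whether it can be lowered for $d\ge3$ is a well-known question; see Fomin et al. [14], who obtain linearly many vertices with approximate kernels. Subquadratic vertex kernels for the related Feedback Vertex Set problem were announced in [23].

Corollary 1 answers the question for every $d\ge3$. The exponent becomes $1+1/d$ deterministically and $1$ with randomization, up to logarithmic factors. We do not reduce the number of edges, for which the exponent $d$ is optimal unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ [10].

**Two budgets in bipartite graphs:** The motivating example in [8] comes from the repair of memory arrays.

*Constrained Bipartite Vertex Cover (CBVC):*

**Instance:** A bipartite graph $G=(V,E)$ with bipartition $(L,R)$, and nonnegative integers $k_L,k_R$.

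**Parameter:** $k=k_L+k_R$.

**Question:** Is there a vertex cover $C$ with $|C\cap L|\le k_L$ and $|C\cap R|\le k_R$?

In the version Min-CBVC, the cover must also be a minimum vertex cover of $G$. Fernau and Niedermeier [13] solved CBVC in time $O(1.3999^k)$ plus a polynomial. Chen and Kanj [6] proved that Min-CBVC is NP-complete and obtained the base $1.26$, which was later lowered in [22].

We solve Min-CBVC in time $2^{O(\sqrt{k\log k})}+|V|^{O(1)}$. For CBVC the exponent increases by $O(g\log k)$, where $g$ is the excess of $k$ over the size of a minimum cover (Theorem 4). An encoding in 3-SAT with $\Theta(k)$ variables, like the one used for Vertex Cover in [18], would match the first bound only if 3-SAT with $n$ variables could be solved in time $2^{O(\sqrt{n\log n})}$. Our method also applies to balanced minimum cuts and to sex-equal stable matchings.

**Origin of the methods:** The tables in Section 3 are Bloom filters [3] built from polynomial evaluation, as in the codes of Kautz and Singleton [17]. Hashing all prefixes of a string is a device from fast group testing [7,21]. Splitting an index among $d$ groups of vertices comes from the compositions used for kernel lower bounds [9,10]; here it removes randomness from a kernel. Section 4 adapts to partial orders an exchange argument familiar from proximity results for Subset Sum and integer programs (see [11]).

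**Preliminaries:** A *kernel* is a polynomial time reduction to an equivalent instance whose size and parameter are bounded by a function of $k$. The new parameter may exceed $k$. We write $vc(G)$ for the size of a minimum vertex cover. Logarithms are binary, and implicit constants may depend on $d$.

Circuits are Boolean, with fan-in at most two. Their *size* is the number of gates, inputs included. We use Batcher's network [2], which sorts $M$ records of $b$ bits by a circuit of size $O(Mb\log^2M)$ and can be constructed in polynomial time.

## 2. Kernelization by verifiers

We first make the number of vertices polynomial in $k$, so that vertices have short names. This step is standard.

**Lemma 1.** *Given $H=(V,E)$ and $k$, one can find in polynomial time a set $E'\subseteq E$ of $O(k^d)$ edges such that $(V,E')$ and $H$ have the same covers of size at most $k$.*

**Proof.** By the sunflower lemma [12], among more than $j!(k+1)^j$ edges of size $j$ one can find in polynomial time $k+2$ edges whose pairwise intersections all equal one set $Y$. A set of at most $k$ vertices that meets $k+1$ of these edges meets $Y$. It therefore meets the remaining edge, which can be deleted. We repeat this while possible, for each $j\le d$. $\square$

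**Definition 1.** A *verifier* consists of a circuit and a collection of *checks*. Each check is a set of $d$ distinct gates. An assignment to the inputs is *accepted* if the output of the circuit is $1$ and every check contains a gate of value $1$. The *size* of the verifier is the size of its circuit.

The checks do not count towards the size. The following version of the classical reduction from 3-SAT to Vertex Cover explains why.

**Lemma 2.** *Given a verifier of size $s$, one can construct in polynomial time an instance $(H',k')$ of $d$-HS with $O(s)$ vertices that has a solution if and only if some assignment is accepted. Every solution yields an accepted assignment. If $d=2$, then $H'$ is a simple graph.*

**Proof.** Take one variable for each gate. Write $O(s)$ clauses, each with at most three literals, stating that all gates are evaluated correctly and that the output is $1$. Construct $H'$ as follows.

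- For each variable take two adjacent vertices, one for each of its literals.
- For each clause $c$ take a new clique on $|c|$ vertices, and match its vertices to the literals of $c$.
- For each check add the edge formed by the positive literals of its gates.

Put $k'=s+\sum_c(|c|-1)$.

A cover of size at most $k'$ contains exactly one literal of each variable and omits exactly one vertex of each clique. Declare the literals in the cover true. The vertex omitted from the clique of $c$ is matched to a true literal, so $c$ is satisfied. The edges of the third kind ensure that all checks hold.

Conversely, given an accepted assignment, take all true literals. From each clique take all vertices except one that is matched to a true literal. This is a cover of size $k'$. $\square$

We also need a circuit that answers many table queries at once.

**Lemma 3.** *Let $M=q+Q$. One can construct in polynomial time a circuit of size $O(M\log^3M)$ that receives bits $x_0,\dots,x_{q-1}$ and addresses $s_1,\dots,s_Q\in\{0,\dots,q-1\}$, and computes $x_{s_1},\dots,x_{s_Q}$.*

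**Proof.** Form a record $(s,0,x_s)$ for each table entry and a record $(s_i,1,0)$ for each query. Append to each record its original position, and sort by the first two fields. The queries for an address now directly follow its table entry. One pass from left to right copies the bit of each entry to these queries. A second sort restores the original order. $\square$

## 3. Kernelization by fingerprints

Until Theorem 2 the vertices of $H$ are strings in $\{0,1\}^\ell$, where $2\le k\le2^\ell$. We construct a small verifier for the statement that a list $z_1,\dots,z_k\in\{0,1\}^\ell$ meets every edge.

### 3.1. Gaps

The strings that are absent from a list can be described by a few prefixes.

**Definition 2.** Let $z_1,\dots,z_k\in\{0,1\}^\ell$, and let $\pi$ be a possibly empty string.

- The string $\pi1$ is a *gap* if, for some $i$, the string $z_i$ begins with $\pi0$, and either $i=k$ or $z_{i+1}$ does not begin with $\pi$.
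- The string $\pi0$ is a *gap* if, for some $i$, the string $z_i$ begins with $\pi1$, and either $i=1$ or $z_{i-1}$ does not begin with $\pi$.

Each gap is obtained by flipping the last bit of a nonempty prefix of some $z_i$. Hence there are at most $k\ell$ gaps.

**Lemma 4.** *The following statements hold.*

(i) *Every string $v\in\{0,1\}^\ell$ outside the list has a prefix that is a gap.*

(ii) *If the list is in lexicographic order, then no gap is a prefix of a listed string.*

**Proof.** (i) Let $\pi$ be the longest prefix of $v$ that is also a prefix of a listed string. Then $|\pi|<\ell$. Suppose that $v$ begins with $\pi1$. All listed strings that begin with $\pi$ then begin with $\pi0$, and the last of them shows that $\pi1$ is a gap. If $v$ begins with $\pi0$, use the first listed string that begins with $\pi$.

(ii) Let $z_i$ begin with $\pi0$, and suppose that some $z_j$ begins with $\pi1$. Then $j>i$ and $z_i\le z_{i+1}\le z_j$, so $z_{i+1}$ begins with $\pi$. Hence $z_i$ does not make $\pi1$ a gap. The other case is symmetric. $\square$

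### 3.2. Tables

Let $u$ be the least power of two such that $q:=u^d\ge6dk\ell^2$. Then $q=O(k\ell^2)$ and $\log q=O(\ell)$. With a binary string $\pi=\pi_1\dots\pi_j$ we associate the polynomial
$$p_\pi(X)=X^j+\pi_1X^{j-1}+\dots+\pi_j$$
over the field $\mathbb F_q$. Distinct strings give distinct polynomials.

**Definition 3.** Put $m=3d\ell$. A *certificate* for a list $z_1,\dots,z_k$ consists of *seeds* $\sigma_1,\dots,\sigma_m\in\mathbb F_q$ and *tables* $x_1,\dots,x_m:\mathbb F_q\to\{0,1\}$ with the following properties.

(a) For every gap $\pi$, the equality $x_\rho(p_\pi(\sigma_\rho))=1$ holds for fewer than $3\ell$ indices $\rho$.

(b) Write each edge as $\{v_1,\dots,v_d\}$, repeating a vertex if necessary. For every edge, every $\rho$, and all nonempty prefixes $\tau_1,\dots,\tau_d$ of $v_1,\dots,v_d$, respectively,
$$x_\rho(p_{\tau_1}(\sigma_\rho))\vee\dots\vee x_\rho(p_{\tau_d}(\sigma_\rho))=1 .$$

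Condition (a) does not involve the edges, and the circuit will test it. Condition (b) will be left to the checks.

**Lemma 5.** *The following statements hold.*

(i) *A list that has a certificate meets every edge.*

(ii) *Fix a lexicographically ordered list that meets every edge. If the seeds are chosen independently and uniformly, then with probability at least $1-1/k$ they extend to a certificate for this list.*

**Proof.** (i) Suppose that no vertex of an edge $\{v_1,\dots,v_d\}$ is listed. By Lemma 4(i), each $v_j$ has a prefix $\tau_j$ that is a gap. By (a), fewer than $3d\ell=m$ indices $\rho$ satisfy $x_\rho(p_{\tau_j}(\sigma_\rho))=1$ for some $j$. Any remaining index violates (b).

(ii) Let $T$ be the set of nonempty prefixes of the listed strings, so that $|T|\le k\ell$. Put $x_\rho(s)=1$ if and only if $s=p_\tau(\sigma_\rho)$ for some $\tau\in T$. Every edge contains a listed vertex, and all its nonempty prefixes lie in $T$. Thus (b) holds.

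Let $\pi$ be a gap. By Lemma 4(ii), $\pi\notin T$. For each $\tau\in T$ the polynomial $p_\pi-p_\tau$ is nonzero and has at most $\ell$ roots. Therefore
$$\Pr[x_\rho(p_\pi(\sigma_\rho))=1]\le\frac{k\ell^2}{q}\le\frac1{6d}.$$
These events are independent for different $\rho$. The probability that at least $3\ell$ of them occur is at most
$$\binom{3d\ell}{3\ell}(6d)^{-3\ell}\le(e/6)^{3\ell}\le2^{-3\ell}.$$
There are at most $k\ell\le2^{2\ell}$ gaps. Hence (a) fails with probability at most $2^{-\ell}\le1/k$. $\square$

Part (i) holds for all seeds. We may therefore either choose the seeds at random or make them part of the solution.

Consider verifiers whose inputs include a list $z_1,\dots,z_k$. Such a verifier is *sound* if the list meets every edge in each accepted assignment. It *admits* a list if the list extends to an accepted assignment.

**Theorem 1.** *Let $H=(V,E)$ have nonempty edges of size at most $d$, where $V\subseteq\{0,1\}^\ell$ and $2\le k\le2^\ell$. The following can be constructed in time polynomial in $|E|$, $k$ and $\ell$.*

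(i) *By a randomized algorithm, a verifier of size $O(k\ell^6)$ that is always sound. It admits any fixed lexicographically ordered list meeting all edges with probability at least $1-1/k$.*

(ii) *By a deterministic algorithm, a sound verifier of size $O(k^{1+1/d}\ell^6)$ that admits every lexicographically ordered list meeting all edges.*

**Proof.** Elements of $\mathbb F_q$ are represented by strings of $\log q$ bits. An irreducible polynomial defining the field can be found by exhaustive search in time polynomial in $q$.

We first build a circuit that receives the list, the seeds and the tables, and tests (a). It has $O(k\ell^3)$ inputs and works in four steps.

- **Step 1:** Compare the prefixes of consecutive listed strings to decide which of the $k\ell$ candidates in Definition 2 give gaps. This takes $O(k\ell)$ gates.
- **Step 2:** Compute $p_\pi(\sigma_\rho)$ for all candidates $\pi$ and all $\rho$, using $p_{\pi c}(X)=Xp_\pi(X)+c$ along each $z_i$. This takes $O(mk\ell)$ field operations, hence $O(k\ell^4)$ gates.
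- **Step 3:** Read the bits $x_\rho(p_\pi(\sigma_\rho))$ by applying Lemma 3 to each table. This takes $O(mq\log^3q)=O(k\ell^6)$ gates.
- **Step 4:** Count the ones for each candidate, and test that the count is below $3\ell$ for every gap. This takes $O(k\ell^3)$ gates.

It remains to express (b) by checks.

(i) Choose the seeds at random and fix them as constants. For all $\rho$, all $j\in\{1,\dots,d\}$ and all $s\in\mathbb F_q$, add a gate $y(\rho,j,s)$ that copies $x_\rho(s)$. For each edge, each $\rho$ and each choice of prefixes in (b), add the check
$$\{\,y(\rho,j,p_{\tau_j}(\sigma_\rho)):j=1,\dots,d\,\}.$$
The accepted assignments are exactly the lists with certificates that use the chosen seeds. Lemma 5 gives the claim.

(ii) Keep the seeds as inputs. Cut the representation of each $\sigma\in\mathbb F_q$ into $d$ pieces of equal length, and read them as digits $\sigma^{(1)},\dots,\sigma^{(d)}\in\{0,\dots,u-1\}$. For all $\rho,j,s$ and each digit $a$, add the gate
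$$y(\rho,j,a,s):=x_\rho(s)\vee[\sigma_\rho^{(j)}\ne a].$$
Together with the comparisons, this takes $O(mduq)=O(k^{1+1/d}\ell^4)$ gates.

For each edge, each $\rho$, each choice of prefixes in (b), and *each* $\sigma\in\mathbb F_q$, add the check
$$\{\,y(\rho,j,\sigma^{(j)},p_{\tau_j}(\sigma)):j=1,\dots,d\,\}.$$
If $\sigma\ne\sigma_\rho$, then some digit differs and the check holds automatically. If $\sigma=\sigma_\rho$, then the check is the disjunction in (b). Thus the accepted assignments are exactly the lists together with their certificates. The verifier is sound by Lemma 5(i). By Lemma 5(ii), suitable seeds exist for every ordered list that meets all edges.

In both cases there are at most $|E|\,m\,\ell^dq$ checks, so the construction takes polynomial time. $\square$

### 3.3. The kernel

The circuit is too small to store the coefficients of all vertices. We therefore include the coefficients of each vertex in its name.

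**Theorem 2.** *For every fixed $d\ge2$ there are polynomial time algorithms that transform an instance of Constrained-$d$-HS, with nonnegative integer coefficients and $\lambda=\Delta\log(k\Delta A)$, into an instance $(H',k')$ of $d$-HS as follows.*

(i) *A randomized algorithm produces $O(k\lambda^6)$ vertices. It always maps a no-instance to a no-instance. It maps a yes-instance to a yes-instance with probability at least $1-1/k$.*

(ii) *A deterministic algorithm produces an equivalent instance with $O(k^{1+1/d}\lambda^6)$ vertices.*

*In both cases $k'\le|V(H')|$, and every solution of the output yields a solution of the input in polynomial time. If $d=2$, then $H'$ is a simple graph.*

**Proof.** Apply Lemma 1 and delete the vertices that lie in no remaining edge. This is safe because the coefficients are nonnegative. Now there are $O(k^d)$ vertices.

Delete the constraints whose remaining coefficients are all zero, and number the other $O(\Delta k^d)$ constraints from $1$. Replace each $b_i$ by $\min\{b_i,kA\}$. Finally, add $k$ isolated vertices with zero coefficients, so that every solution can be padded to size exactly $k$.

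The *name* of a vertex $v$ consists of a serial number followed by $\Delta$ records with fields of fixed length. These are the records $(i,a_i(v),b_i)$ for all $i$ with $a_i(v)>0$, padded with copies of $(0,0,0)$. The names are distinct and have a common length $\ell=O(\lambda)$, with $k\le2^\ell$.

Identify the vertices with their names and apply Theorem 1. Extend the circuit so that it also requires the following condition on the $k\Delta$ records occurring in $z_1,\dots,z_k$.

(c) For each record $(i,a,b)$, the second fields of all records with first field $i$ sum to at most $b$.

To test (c), sort the records by their first fields. Compute the sums in a forward pass and distribute them in a backward pass. This takes $O(k\lambda^3)$ gates.

Suppose that the input has a solution. Pad it to size $k$ and list its names in lexicographic order. This list satisfies (c). By Theorem 1 it is admitted, with probability at least $1-1/k$ in case (i) and always in case (ii).

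Conversely, consider an accepted assignment, and let $C$ be the set of vertices whose names are listed. Then $|C|\le k$, and $C$ is a cover by soundness. The list may contain repetitions or strings that are not names, but these can only increase the sums in (c). If $a_i(v)>0$ for some $v\in C$, then the record $(i,a_i(v),b_i)$ occurs, and (c) implies $P_i$. Otherwise $P_i$ holds trivially. By Lemma 1, removing the padding vertices from $C$ leaves a solution of the original instance.

Lemma 2 now gives $(H',k')$. $\square$

Since $d$-HS is a special case of Constrained-$d$-HS, these reductions are kernels whenever $\lambda$ is bounded in terms of $k$. Taking no constraints and $\Delta=A=1$, we obtain the following.

**Corollary 1.** *For every fixed $d\ge3$, the $d$-Hitting Set problem has a deterministic kernel with $O(k^{1+1/d}\log^6k)$ vertices. It also has a randomized kernel, with one-sided error, with $O(k\log^6k)$ vertices.*

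**Remark 1.** The power of $k$ in the randomized bound is optimal unless $\mathrm{NP}=\mathrm{RP}$. Suppose there were a reduction to $O(k^{1-\varepsilon})$ vertices with the error guarantee of Theorem 2(i). As the parameter is at most the number of vertices, $O(\log\log|V|)$ iterations would give an instance of constant size. A yes-instance would survive with probability at least $(\log|V|)^{-O(1)}$.

## 4. Ideals of prescribed weight

We now turn to exact algorithms. Minimum vertex covers of a bipartite graph correspond to the ideals of a partial order, so we study this setting first.

**Definition 4.** An *ideal* of a finite partial order $(P,\preceq)$ is a set $I\subseteq P$ such that $x\preceq y\in I$ implies $x\in I$. For $X\subseteq P$, let ${\downarrow}X$ be the set of elements below or equal to some element of $X$. Define ${\uparrow}X$ symmetrically.

The next fact is classical.

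**Lemma 6.** *Any two sequences, each of $D$ integers from $\{1,\dots,D\}$, have nonempty subsequences with equal sums.*

**Proof.** Let $0=\alpha_0<\dots<\alpha_D$ and $0=\beta_0<\dots<\beta_D$ be the partial sums. We may assume $\alpha_D\le\beta_D$. For each $i$, let $j(i)$ be the least index with $\beta_{j(i)}\ge\alpha_i$. The $D+1$ differences $\beta_{j(i)}-\alpha_i$ lie in $\{0,\dots,D-1\}$, so they coincide for some $i<i'$. Then $\beta_{j(i')}-\beta_{j(i)}=\alpha_{i'}-\alpha_i>0$. $\square$

Number the elements so that $P=\{1,\dots,n\}$ and $x\preceq y$ implies $x\le y$. Write $[p]=\{1,\dots,p\}$. Let $w$ assign positive integer weights to $P$. For an integer $D\ge1$, let $P_D$ be the set of elements of weight greater than $D$.

**Lemma 7.** *If some ideal has weight $t$, then some ideal $I$ of weight $t$ has the form*
$$I={\downarrow}(S\cup X)\ \cup\ \Big([p]\setminus{\uparrow}\big((P_D\setminus S)\cup Y\big)\Big),\tag{1}$$
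*where $S=I\cap P_D$, $0\le p\le n$, and $X,Y\subseteq P$ have at most $D$ elements each.*

**Proof.** Among the ideals of weight $t$, choose $I$ minimizing $\sum_{x\in I}2^x$. For $0\le p\le n$, define two sets.

- $X_p$ consists of the maximal elements of $I$ that lie outside $P_D$ and are greater than $p$.
- $Y_p$ consists of the minimal elements of $P\setminus I$ that lie outside $P_D$ and are at most $p$.

We claim that $|X_p|<D$ or $|Y_p|<D$ for every $p$. Otherwise Lemma 6 gives nonempty sets $X'\subseteq X_p$ and $Y'\subseteq Y_p$ of equal weight. The set $I\setminus X'$ is an ideal. Every element strictly below a member of $Y'$ belongs to $I\cap[p]$, and hence to $I\setminus X'$. Thus $(I\setminus X')\cup Y'$ is an ideal of weight $t$. But
$$\sum_{y\in Y'}2^y<2^{p+1}\le\sum_{x\in X'}2^x,$$
which contradicts the choice of $I$.

Take the least $p$ with $|X_p|<D$; it exists because $X_n=\emptyset$. If $p=0$, then $Y_p=\emptyset$. Otherwise $|X_{p-1}|\ge D$, so $|Y_{p-1}|<D$ and $|Y_p|\le D$. Put $X=X_p$ and $Y=Y_p$.

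To verify (1), let $x\in I$. If $x>p$, choose a maximal element $x'$ of $I$ with $x\preceq x'$. Then $x'>p$, so $x'\in S\cup X$. If $x\le p$, then $x$ lies in the second set in (1), because $(P_D\setminus S)\cup Y$ is disjoint from the ideal $I$.

Conversely, ${\downarrow}(S\cup X)\subseteq I$. If $x\in[p]\setminus I$, choose a minimal element $y$ of $P\setminus I$ with $y\preceq x$. Then $y\le p$, so $y\in(P_D\setminus S)\cup Y$. Hence $x$ does not lie in the second set in (1). $\square$

**Theorem 3.** *Let $P$ be a partial order on $n\ge1$ elements with positive integer weights of total $W$. Up to factors polynomial in the input size, the following bounds hold.*

(i) *In time $2^{O(\sqrt{W\log(n+1)})}$ one can find all weights of ideals, together with one ideal of each weight.*

(ii) *Given $t\ge1$, in time $(n+1)^{O(\sqrt t)}$ one can find an ideal of weight $t$ or report that none exists.*

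**Proof.** For any $S\subseteq P_D$ and any $X$, $Y$ and $p$, the right-hand side of (1) is an ideal. We enumerate these ideals and compute their weights. By Lemma 7 no weight is missed. There are at most $(n+1)^{2D+1}$ choices of $(X,Y,p)$.

(i) As $|P_D|\le W/D$, there are at most $2^{W/D}$ choices of $S$. Take $D=\lceil\sqrt{W/\log(n+1)}\,\rceil$ and use $n\le W$.

(ii) It suffices to consider sets $S$ with $|S|\le t/D$. There are at most $(n+1)^{t/D}$ of them. Take $D=\lceil\sqrt t\,\rceil$. $\square$

## 5. Applications

### 5.1. Two budgets in bipartite graphs

We use the strong crown decomposition followed by the Dulmage–Mendelsohn decomposition, in the following form.

**Lemma 8** ([8, Theorems 6 and 9, Remark 5]). *Given a bipartite graph $G=(V,E)$ with bipartition $(L,R)$, one can compute in polynomial time a partition of $V$ into sets $V_0^*$, $V_1^*$ and blocks $L_i\cup R_i$, $i=1,\dots,s$, with the following properties.*

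(i) *$L_i\subseteq L$, $R_i\subseteq R$, and $|L_i|=|R_i|\ge1$.*

(ii) *Every edge between distinct blocks joins $R_i$ to $L_j$ for some $i<j$.*

(iii) *The minimum vertex covers of $G$ are exactly those sets*
$$C_J=V_1^*\cup\bigcup_{i\in J}R_i\cup\bigcup_{i\notin J}L_i,\qquad J\subseteq[s],$$
*that cover all edges between distinct blocks.*

**Theorem 4.** *Let $G=(V,E)$ be a bipartite graph with budgets $k_L,k_R$, and let $k=k_L+k_R\ge2$.*

(i) *Min-CBVC can be solved in time $2^{O(\sqrt{k\log k})}+|V|^{O(1)}$. It can also be solved in time $|V|^{O(1+\sqrt{\kappa})}$, where $\kappa=\min\{k_L,k_R\}$.*

(ii) *If $g=k-vc(G)\ge0$, then CBVC can be solved in time $2^{O(\sqrt{k\log k}+g\log k)}+|V|^{O(1)}$.*

**Proof.** (i) If $vc(G)>k$, the answer is negative. Otherwise apply Lemma 8. If there are no blocks, we test the only minimum cover $V_1^*$.

In the remaining case, order the blocks by the reflexive and transitive closure of the relation in which $i$ precedes $j$ if an edge joins $R_i$ to $L_j$. This is a partial order by Lemma 8(ii). Such an edge is missed by $C_J$ exactly when $j\in J$ and $i\notin J$. Hence $C_J$ is a cover if and only if $J$ is an ideal.

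Put $w(i)=|R_i|$. The total weight is at most $vc(G)\le k$, and
$$|C_J\cap R|=|V_1^*\cap R|+w(J),\qquad |C_J\cap L|=vc(G)-|C_J\cap R|.$$
Thus whether $C_J$ respects the budgets depends only on $w(J)$. Theorem 3(i) gives the first bound. For the second, assume $\kappa=k_R$ by symmetry. Test $J=\emptyset$, and apply Theorem 3(ii) for $t=1,\dots,k_R$.

(ii) Apply Lemma 1 and remove isolated vertices. This preserves the answer and $vc(G)$, and it leaves $O(k^2)$ vertices.

Let $M$ be a maximum matching, so that $|M|=vc(G)$ by König's theorem. Let $C$ be a solution. Suppose that $C$ contains $g_1$ unmatched vertices and both ends of $g_2$ edges of $M$. Then $|C|=|M|+g_1+g_2$, so $g_1+g_2\le g$.

Let $S$ consist of these $g_1+2g_2\le2g$ vertices. The set $C\setminus S$ covers $G-S$ and consists of exactly one end of each remaining edge of $M$. It is therefore a minimum vertex cover of $G-S$.

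We try all $k^{O(g)}$ sets $S$ of size at most $2g$ that fit the budgets, and apply (i) to $G-S$ with the remaining budgets. Any cover found, together with $S$, is a solution for $G$. $\square$

The next reduction is in the spirit of the hardness proof in [6].

**Theorem 5.** *CBVC on $n$ vertices reduces in polynomial time to Min-CBVC with parameter at most $n^2$. Consequently, if Min-CBVC can be solved in time $2^{O(k^{1/2-\varepsilon})}|V|^{O(1)}$ for some $0<\varepsilon<1/2$, then CBVC and Balanced Biclique in bipartite graphs can be solved in time $2^{O(n^{1-2\varepsilon})}$.*

**Proof.** We may assume $k_L\le|L|$ and $k_R\le|R|$. Order $L\cup R$ by putting $x\prec y$ whenever $x\in R$ and $y\in L$ are adjacent. For $Y\subseteq L$ and $Z\subseteq R$, the set $Y\cup Z$ is an ideal if and only if $(L\setminus Y)\cup Z$ is a vertex cover.

Give weight $1$ to the elements of $L$ and weight $|L|+1$ to those of $R$. The total weight $W$ is at most $n^2$. Put
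$$t=(|L|+1)k_R+|L|-k_L.$$
The set $Y\cup Z$ has weight $t$ exactly when $|Z|=k_R$ and $|L\setminus Y|=k_L$. Since a cover can be enlarged to meet both budgets exactly, the instance has a solution if and only if some ideal has weight $t$.

Replace each element $x$ by a complete bipartite graph with sides $L_x$ and $R_x$ of size $w(x)$. For $x\prec y$, add an edge between $R_x$ and $L_y$. The minimum covers of the new graph have size $W$. They consist of $R_x$ for the elements $x$ of an ideal and $L_x$ for all other $x$. With budgets $W-t$ and $t$, we obtain the required instance.

Finally, a bipartite graph contains $K_{a,a}$ if and only if its bipartite complement has a cover within the budgets $|L|-a$ and $|R|-a$. $\square$

### 5.2. Minimum cuts and stable matchings

Picard and Queyranne [20] described the minimum $s$–$t$ cuts of a network by a partial order on disjoint classes of vertices, computable in polynomial time. The source sides of the minimum cuts are obtained by adding the classes of an ideal to one fixed set. Weighting each class by its size, we obtain from Theorem 3 the following bound for the problem studied in [4].

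**Corollary 2.** *In a network with $n$ vertices, a minimum $s$–$t$ cut whose sides are as equal in size as possible can be found in time $2^{O(\sqrt{n\log n})}$ plus a polynomial in the input size.*

In the Sex-Equal Stable Marriage problem, let $\delta(M)$ be the sum of the ranks that the men give their partners in $M$, minus the corresponding sum for the women. The task is to find a stable matching minimizing $|\delta(M)|$. McDermid and Irving [19] gave algorithms exponential in the number of agents for preference lists of bounded length on one side.

**Corollary 3.** *For strict, possibly incomplete preference lists of total length $\Lambda$, Sex-Equal Stable Marriage can be solved in time $2^{O(\sqrt{\Lambda\log\Lambda})}$ plus a polynomial. For $n$ agents and lists of bounded length on one side, this is $2^{O(\sqrt{n\log n})}$.*

**Proof.** We may assume that acceptability is mutual. The stable matchings correspond to the ideals of the rotation order, which can be computed in polynomial time [15]. Eliminating a rotation increases the men's sum and decreases the women's sum, by positive integers that depend only on the rotation. Hence $\delta(M)$ is a constant plus the weight of the corresponding ideal, for positive integer weights. All values of $\delta$ lie in an interval of length $\Lambda$, so the total weight is at most $\Lambda$. Apply Theorem 3(i). $\square$

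## 6. Concluding remarks

Our kernels give up several features of crown reductions. The output is not an induced subgraph, the parameter increases, and bipartiteness is lost. In particular, we do not know whether CBVC reduces to *itself* on almost linearly many vertices.

Two further questions remain open here. The first is whether the almost linear bound can be achieved deterministically. The second is whether the logarithmic factors can be removed, both from the kernels and from the exponent in Theorem 4(i).
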